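# Quickest Event Detection/Isolation in Large Extent Sensor Networks: The Optimal Delay and the Number of Sensors That Must Transmit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A point event appears at an unknown time and place in a field of $n$ sensors, and its signal weakens with distance. It must be detected and assigned to one of several overlapping regions, with average run length to false alarm ($\mathsf{ARL2FA}$) at least $\gamma$ and probability of false isolation ($\mathsf{PFI}$) at most $\alpha$. Premkumar, Kumar and Kuri gave distributed procedures whose worst-case mean delay ($\mathsf{SADD}$) has the optimal order $\Lambda=\max\{\ln\gamma,\ln(1/\alpha)\}$ in the Boolean sensing model. We determine the least $\mathsf{SADD}$ to within an additive $O(\ln(n\Lambda))$ for a general sensing model, with constants independent of $n$. We then give a distributed procedure, $\mathsf{QUIET}$, that draws evidence from the silence of sensors. It is first-order optimal when only $O(\ln(n\Lambda))$ sensors transmit, and it comes within the additive error above when more do. A lower bound for all interactive protocols gives the exact exponent of this trade-off in the false alarm limited regime. For path loss exponent $\eta>1$ and $\Lambda^\beta$ transmitting sensors, the least excess over the centralised delay is $\Lambda^{e(\beta)+o(1)}$, where
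$$e(\beta)=\min\Big\{1-\beta(\eta-1),\ \max\big\{\tfrac1\eta,\ \tfrac12-\beta(\tfrac\eta2-1)\big\}\Big\},\qquad 0<\beta<\tfrac1{\eta-1}.$$

## I. Introduction

A wireless sensor network that watches a large structure has to report both that a fault has appeared and roughly where it is. A few sensors near the fault see a strong change in their measurements. Under a path loss law, very many others see a faint one. Ignoring the faint measurements lengthens the delay, and collecting them costs radio transmissions.

Premkumar, Kumar and Kuri [1] formulated this problem and analysed three distributed procedures, $\mathsf{MAX}$, $\mathsf{ALL}$ and $\mathsf{HALL}$. Their main result is the bound
$$\mathsf{SADD}\le \frac1{I_d}\max\Big\{\frac{\ln\gamma}{a},\frac{\ln(1/\alpha)}{b}\Big\}(1+o(1)).\tag{1}$$
Here $I_d$ is the Kullback–Leibler (KL) number of a sensor at the edge of its detection range, and $a,b$ depend on the procedure and the deployment. For the Boolean model, they showed that (1) has the same order as the centralised optimum. They gave no lower bound for the path loss model. In this paper we find the optimal delay, and the number of sensors that must transmit in order to approach it.

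### A. Discussion of Related Literature

Centralised change detection/isolation was developed by Nikiforov [2], [3], Lai [4] and Tartakovsky [5]. Tartakovsky [6] later treated composite hypotheses in a Bayesian setting. Warner and Fellouris [7] showed that pre-change data make it difficult to control false isolation at all change times. The optimality results in these papers are of first order, and each event has one correct label.

For decentralised detection without isolation, Mei [8] obtained first-order optimality, and Fellouris and Moustakides [9] obtained a bounded loss of delay. Fellouris and Sokolov [10] proved second-order optimality when an unknown subset of a fixed set of sensors is affected. Halme, Nitzan and Koivunen [11] gave first-order Bayesian results for attenuating signals.

Garivier and Kaufmann [12] studied sequential tests of overlapping hypotheses, and our first-order isolation constant has their max–inf form. Square-root corrections given by Gaussian extrema go back to Dragalin, Tartakovsky and Veeravalli [13]. See Liu and Song [14] for recent second-order results in multiple testing.

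We borrow several ideas. That silence carries information underlies censoring sensors [15] and silence-based communication [16]. We locate the event with the halving algorithm of learning theory (see [17]), and we use shrinking intervals between polls, as in multistage sampling [18]. Our lower bounds use Lai's choice of the change time [19] and the rectangle property of communication protocols [20].

### B. Summary of Contributions

1. Theorem 1 gives the optimal delay in the problem of [1] to within $O(\ln(n\Lambda))$, for all relative rates of $\gamma$ and $\alpha$. The sensing law need not be continuous.
2. Theorems 2–4 show that $\mathsf{QUIET}$ attains this delay, and bound its loss when fewer sensors transmit. This replaces the constants in (1) by the best possible ones. When $\gamma\ge\alpha^{-(1+\varepsilon)}$, a version of the procedure controls false isolation at every change time.
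3. Theorem 5 bounds the delay of every distributed procedure in terms of the number of sensors that transmit. Corollary 1 deduces the exponent $e(\beta)$, which changes form at $\eta=2$.

## II. System Model

### A. Event and Measurement Model

Sensor $s\in\{1,\dots,n\}$ is located at $\ell^{(s)}$ in the region of interest $\mathcal A\subset\mathbb R^2$. An event of strength $h_e$ occurs in an unknown slot $T\ge1$ at an unknown $\ell\in\mathcal A$. After division by the noise standard deviation $\sigma$, the observation vector in slot $k$ is
$$X_k=\mu(\ell)\mathbf 1\{k\ge T\}+W_k,\qquad \mu_s(\ell)=h_e\,\rho(\|\ell^{(s)}-\ell\|)/\sigma .$$
The $W_k$ are independent standard Gaussian vectors in $\mathbb R^n$, and $\rho\ge0$ is non-increasing. The Boolean model has $\rho(d)=\mathbf 1\{d\le r_d\}$. The path loss model, capped so that $\rho(0)=1$, has $\rho(d)=\min\{1,d^{-\eta}\}$.

We write $\mathsf P_T^\ell$ for this law and $\mathsf P_\infty$ for the law without an event. Let $\Theta=\{\mu(\ell):\ell\in\mathcal A\}$, and let $\mathsf{KL}(\mu,w)=|\mu-w|^2/2$, where $|\cdot|$ is the Euclidean norm.

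### B. Isolation Regions

The event must be assigned to one of the proper subsets $\mathcal B_1,\dots,\mathcal B_N$ of $\mathcal A$, which may overlap. Decision $j$ is false for the mean vectors in
$$\Theta_j=\{\mu(\ell):\ell\in\mathcal A\setminus\mathcal B_j\}.$$
We fix constants $M,\theta>0$ and $\eta>1$, and assume the following.

- **(A1)** Every unit disc contains at most $M$ sensors, and $h_e\rho(d)/\sigma\le M(1+d)^{-\eta}$ for $d\le\operatorname{diam}\mathcal A$.
- **(A2)** $N\le Mn^2$. Every $\mu\in\Theta$ has a coordinate that is at least $\theta$, and is at distance at least $\theta$ from some $\Theta_j$.

Every fixed network with bounded $\rho$ and bounded $\mathcal A$ satisfies (A1). The influence regions of [1] satisfy (A2). Indeed, in [1] the signal is at least some level $h_0$ within the detection range, and at most $h_0/2$ beyond the influence range. Taking for $j$ the set of sensors that detection-cover $\ell$ gives $\theta=h_0/(2\sigma)$.

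A disc of radius $d$ contains $O((1+d)^2)$ sensors. Hence, if $\|\ell-x\|\le\varrho$, the $r$th nearest sensor $s$ to the point $x$ satisfies
$$\mu_s(\ell)\le C_\varrho\, r^{-\eta/2}.\tag{2}$$
In particular, $|\mu(\ell)|$ is bounded independently of $n$. Also, $\langle\mu(\ell),\mu(\ell')\rangle\to0$ uniformly as $\|\ell-\ell'\|\to\infty$. To see this, split the sensors according to the nearer of $\ell$ and $\ell'$, and apply the Cauchy–Schwarz inequality and (2).

### C. Communication Model

**Definition 1.** In a *distributed procedure*, the sensors take turns within each slot, for a finite number of cycles. On its turn, a sensor either stays silent or broadcasts a finite bit string, which everyone hears. Its action depends on its own observations, the transcript so far, and a common random seed. The alarm time $\tau$ and the decision $L$ are determined by the seed and the transcript up to $\tau$.

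The procedures of [1] are of this type.

## III. Problem Formulation

As in [1], let $\mathsf{ARL2FA}=\mathsf E_\infty\tau$ and
$$\mathsf{PFI}=\sup_{j,\ \ell\notin\mathcal B_j}\mathsf P_1^\ell\{L=j\},\qquad \mathsf{SADD}=\sup_{\ell,T}\mathsf E_T^\ell[\tau-T\mid\tau\ge T].$$
We also use the stronger measure
$$\mathsf{SPFI}=\sup_{T,\ j,\ \ell\notin\mathcal B_j}\mathsf P_T^\ell\{L=j\mid\tau\ge T\}.$$
Let $\widetilde\Delta(\gamma,\alpha)$ be the class of all procedures, possibly centralised and randomised, with $\mathsf{ARL2FA}\ge\gamma$ and $\mathsf{PFI}\le\alpha$. Define $\Delta(\gamma,\alpha)$ in the same way with $\mathsf{SPFI}$. The problem of [1] is to minimise $\mathsf{SADD}$ over $\widetilde\Delta(\gamma,\alpha)$.

**Definition 2.** The *activity* of a distributed procedure is
$$\mathsf{ACT}=\sup_{\ell,T}\mathsf E_T^\ell\big[\text{number of sensors that transmit in slots }T,\dots,\tau\ \big|\ \tau\ge T\big].$$

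Put
$$\Lambda_0=\ln\gamma,\qquad\Lambda_1=\ln(1/\alpha),\qquad\Lambda=\max\{\Lambda_0,\Lambda_1\},\qquad\lambda=\ln(n\Lambda).$$
All results are asymptotic as $\min\{\gamma,1/\alpha\}\to\infty$. The network may vary with $(\gamma,\alpha)$, provided that $\ln n=o(\Lambda)$. The positive constants $c,C$, and those implied by $O(\cdot)$, depend only on $M,\theta,\eta$ and a fixed $\varepsilon>0$. Their values may change from line to line.

### A. Centralised Solution for a General Sensing Model

For $\mu\in\Theta$, let $J(\mu)=\{j:\operatorname{dist}(\mu,\Theta_j)\ge\theta/2\}$. For $x\in\mathbb R^n$, define
$$\Psi_0^\mu(x)=\frac{\Lambda_0-\langle\mu,x\rangle}{\mathsf{KL}(\mu,0)},\qquad
\Psi_1^\mu(x)=\min_{j\in J(\mu)}\sup_{w\in\Theta_j}\frac{\Lambda_1-\langle\mu-w,x\rangle}{\mathsf{KL}(\mu,w)},$$
and $\Psi_2^\mu=\max\{\Psi_0^\mu,\Psi_1^\mu\}$. With $Z$ a standard Gaussian vector, let
$$V_i=\sup_{\mu\in\Theta}\mathsf E\,\Psi_i^\mu\Big(\sqrt{\Psi_i^\mu(0)}\,Z\Big),\qquad i=0,1,2.$$
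The first-order quantities are
$$I_*=\inf_{\mu\in\Theta}\mathsf{KL}(\mu,0),\qquad J_*=\inf_{\mu\in\Theta}\max_j\inf_{w\in\Theta_j}\mathsf{KL}(\mu,w),\qquad D=\max\Big\{\frac{\Lambda_0}{I_*},\frac{\Lambda_1}{J_*}\Big\}.$$
Then $V_0=\Lambda_0/I_*$, $D=\sup_\mu\Psi_2^\mu(0)$, and $c\Lambda\le D\le C\Lambda$.

**Theorem 1.**

(a) $\displaystyle\inf_{\widetilde\Delta(\gamma,\alpha)}\mathsf{SADD}=\max\{V_0,V_1\}+O(\lambda)$.

(b) If $\Lambda_0\ge(1+\varepsilon)\Lambda_1$, then $\displaystyle\inf_{\Delta(\gamma,\alpha)}\mathsf{SADD}=V_2+O(\lambda)$.

Both values equal $D+O(\sqrt{\lambda\Lambda})$.

*Proof.* See Appendix A. ∎

From now on, $V$ denotes $\max\{V_0,V_1\}$ in case (a) and $V_2$ in case (b).

## IV. Distributed Change Detection/Isolation Procedures

### A. The $\mathsf{QUIET}$ Procedure

A sensor that suspects an event asks its nearest neighbours to report. Any other sensor speaks only if its data contradict the current guesses. Its silence therefore confines its sample mean to a known interval, and this counts as evidence.

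Fix $1\le m\le n$, and let $S_s$ be the set of $m$ sensors nearest to sensor $s$. Define
$$\Gamma_x(m)=\sum_{m<r\le n}\min\big\{\Lambda r^{-\eta},\ \sqrt{x\Lambda}\,r^{-\eta/2}\big\}$$
and
$$g=\begin{cases}\lceil\lambda+\Gamma_\lambda(m)\rceil,&\text{if }\alpha\gamma\ge1\text{ or }m=n,\\ \lceil\lambda+\Gamma_\lambda(0)\rceil,&\text{otherwise.}\end{cases}$$
By dominated convergence, $\Gamma_\lambda(0)=o(\Lambda)$, so $g=o(\Lambda)$.

Let $[\cdot]$ round each coordinate down to a multiple of $\zeta=1/(n\Lambda)$, and put $\Theta'=\{[\mu]:\mu\in\Theta\}$. Since $\rho$ is monotone, $[\mu(\ell)]$ is determined by the membership of $\ell$ in at most $q=nM/\zeta$ discs. An arrangement of $q$ circles has $O(q^2)$ faces, edges and vertices. Therefore $|\Theta'|\le e^{C\lambda}$.

The constants $A,C_1,K$ are fixed in the appendices, in that order. Put
$$H=\lceil2D\rceil,\qquad t_1=\lceil3D/4\rceil,\qquad v=\lceil25A\lambda/\theta^2\rceil,\qquad\delta=2\sqrt{A\lambda/t_1}.$$

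**Call.** Suppose that $\kappa\ge v$ and that no session is open in slot $\kappa+t_1$. A sensor may call if its sample mean is at least $\theta/2$ on $(\kappa-v,\kappa]$ and at least $\theta/8$ on $(\kappa,\kappa+t_1]$. The first such sensor $s$ opens a *session* with origin $\kappa$, reporting set $S=S_s$, and candidate list $\Theta'$. The first poll is held in the same slot.

**Poll in slot $\kappa+t$.** Let $Y$ be the sample mean on $(\kappa,\kappa+t]$, let $\hat Y=[Y]$, and let $R(u)=\sum_{k=\kappa+1}^{\kappa+u}(X_k-Y)$.

1. A sensor $s$ aborts the session if $|Y_s|>M+1$, or if $|R_s(u)|>2\sqrt{A\lambda u}$ for some $u\le t$.
2. Each $s\in S$ broadcasts $\hat Y_s$.
3. A sensor $s$ *objects* if at least half of the listed candidates $a$ have $|a_s-\hat Y_s|>\delta$. It broadcasts $\hat Y_s$, and those candidates are removed for the rest of the session. This continues until nobody objects. If the list becomes empty, the session is aborted.
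4. Among the $a\in\Theta'$ that are within $2\delta$ of the median of the list in every coordinate, let $\hat\mu$ minimise $\sum_{s\in S}(\hat Y_s-a_s)^2$. If there is no such $a$, the session is aborted.

After step 3, more than half of the list is within $\delta$ of $\hat Y_s$ in coordinate $s$, and hence so is the median. Every completed poll therefore certifies that
$$|Y_s-\hat\mu_s|\le4\delta\quad\text{for all }s.\tag{3}$$

For $w\in\Theta\cup\{0\}$, define $\nu=\nu(w)$ as follows. For $s\in S$, let $\nu_s=\hat\mu_s$. For $s\notin S$, let $\nu_s$ be the point of $[\hat\mu_s-4\delta,\hat\mu_s+4\delta]$ nearest to $w_s$. The *evidence against $w$* is
$$\mathcal E(w)=\frac t2\sum_{s\in S}\big[(\hat Y_s-w_s)^2-(\hat Y_s-\hat\mu_s)^2\big]+\frac t2\sum_{s\notin S}(\nu_s-w_s)^2.\tag{4}$$
It can be computed from the transcript.

**Decision.** Let
$$\hat\xi^0=\mathcal E(0)-\Lambda_0,\qquad\hat\xi^1=\max_j\inf_{w\in\Theta_j}\mathcal E(w)-\Lambda_1,\qquad\hat\xi^2=\min\{\hat\xi^0,\hat\xi^1\}.$$
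A session of type $i$ raises the alarm if $\hat\xi^i\ge K\lambda$, and takes for $L$ a maximising $j$. Otherwise, it polls again after
$$g+\lfloor\max\{-\hat\xi^i,0\}/C_1\rfloor$$
slots. It closes instead if this would make $t>H$.

In *version (a)*, sessions with $\kappa\le\Lambda^2$ have type 1 and later sessions have type 0. This uses the fact that $\mathsf{PFI}$ concerns only $T=1$. In *version (b)*, which assumes $\Lambda_0\ge(1+\varepsilon)\Lambda_1$, all sessions have type 2.

### B. Average Run Length to False Alarm ($\mathsf{ARL2FA}$)

**Theorem 2.** Both versions have $\mathsf{ARL2FA}\ge\gamma$. Under $\mathsf P_\infty$, the probability of any transmission in a given slot is at most $e^{-c\Lambda}$.

*Proof.* See Appendix C. ∎

### C. Probability of False Isolation ($\mathsf{PFI}$)

**Theorem 3.** Version (a) has $\mathsf{PFI}\le\alpha$. Version (b) has $\mathsf{SPFI}\le\alpha$.

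*Proof.* See Appendix C. ∎

### D. Supremum Average Detection Delay ($\mathsf{SADD}$)

**Theorem 4.** Both versions satisfy
$$\mathsf{SADD}\le V+Cg,\qquad\mathsf{ACT}\le m+C\lambda .$$
Given $\tau\ge T$, the mean number of messages in slots $T,\dots,\tau$ is $O(m\ln\Lambda+\lambda)$. Each message has $O(\lambda)$ bits.

If $\alpha\gamma\ge1$, $\rho$ vanishes beyond a fixed range, and $m$ exceeds a constant depending on that range, then Theorems 2–4 also hold with $g=\lceil\lambda\rceil$.

*Proof.* See Appendix D. ∎

Thus $m=1$ already gives the optimal first-order delay $D(1+o(1))$, and $m=n$ gives $V+O(\lambda)$. In the Boolean model with $\alpha\gamma\ge1$, a constant $m$ gives $V+O(\lambda)$.

### E. Lower Bound on $\mathsf{SADD}$ for a Given Activity

Let $\mu_{(1)}\ge\dots\ge\mu_{(n)}$ be the ordered coordinates of $\mu$.

**Theorem 5.** Every distributed procedure with $\mathsf{ARL2FA}\ge\gamma$ and $\mathsf{ACT}\le m$ satisfies, for every $\mu\in\Theta$,
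$$\mathsf{SADD}\ge\frac{\Lambda_0}{\mathsf{KL}(\mu,0)}+c\sum_{2m<r\le n}\min\big\{\Lambda_0\mu_{(r)}^2,\ \sqrt{\Lambda_0}\,\mu_{(r)}\big\}-C\ln\Lambda_0 .$$

*Proof.* See Appendix E. ∎

**Corollary 1.** Suppose that

- $\mu_{(r)}\ge c'r^{-\eta/2}$ for all $\mu\in\Theta$ and $r\le n$, with a fixed $c'>0$;
- $\Lambda^{1/(\eta-1)}\le n\le\Lambda^{O(1)}$;
- $\alpha\gamma\ge1$ and $V_0\ge V_1$.

Fix $0<\beta<1/(\eta-1)$. The least $\mathsf{SADD}$ among distributed procedures in $\widetilde\Delta(\gamma,\alpha)$ with $\mathsf{ACT}\le\Lambda^\beta$ is
$$\frac{\ln\gamma}{I_*}+\Lambda^{e(\beta)+o(1)},\qquad
e(\beta)=\begin{cases}1/\eta,&\beta\le1/\eta,\ \eta\le2,\\ \frac12-\beta\big(\frac\eta2-1\big),&\beta\le1/\eta,\ \eta\ge2,\\ 1-\beta(\eta-1),&\beta\ge1/\eta.\end{cases}$$
For $\beta\ge1/\eta$, the excess is within constant factors of $\Lambda^{e(\beta)}$.

*Proof.* Apply Theorems 2–4 with $m=\lfloor\Lambda^\beta/2\rfloor$, and apply Theorem 5 with $\mathsf{KL}(\mu,0)$ tending to $I_*$. Up to $O(\ln\Lambda)$ and constant factors, the excess lies between $\Gamma_1(2\Lambda^\beta)$ and $\Gamma_\lambda(m)\le\sqrt\lambda\,\Gamma_1(m)$.

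The terms of $\Gamma_1$ equal $\sqrt\Lambda\,r^{-\eta/2}$ for $r\le\Lambda^{1/\eta}$, and $\Lambda r^{-\eta}$ for larger $r$. Summing them gives the exponent $e(\beta)$, which is positive. For $\beta\ge1/\eta$, use instead the bound $\Gamma_\lambda(m)\le\sum_{r>m}\Lambda r^{-\eta}$. ∎

The first hypothesis holds, for example, for the path loss model on a lattice that fills a square. The condition $V_0\ge V_1$ holds when $\Lambda_0/I_*\ge(1+\varepsilon)\Lambda_1/J_*$.

## V. Examples

*The seven-sensor network of [1].* This Boolean network has unit signal-to-noise ratio. Six of its cells are covered by three sensors, and six by four. Hence $V_0=\frac23\ln\gamma$.

Isolation is hardest in a four-sensor cell, such as the one covered by $\{1,3,4,6\}$. The decisions $\{1,3,4\}$ and $\{3,4,6\}$ are both correct there. Their nearest false alternatives differ from $\mu$ only at sensor 1 and only at sensor 6, respectively, and have KL number $1/2$. All other alternatives have KL number at least 1. Thus
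$$V_1=2\Lambda_1-2\sqrt{2\Lambda_1}\,\mathsf E\max\{Z_1,Z_6\}+o(1).$$
Since $\mathsf E\max\{Z_1,Z_6\}=1/\sqrt\pi$, the optimal delay is
$$\max\Big\{\tfrac23\ln\gamma,\ \ 2\ln\tfrac1\alpha-\sqrt{\tfrac8\pi\ln\tfrac1\alpha}\Big\}+O(\ln\Lambda).$$
The choice between two correct regions makes the square-root term negative. The best false alarm term that [1] proves for this network is asymptotically $2\ln\gamma$, three times the optimum.

*Path loss on a lattice.* Corollary 1 gives the following exponents.

| $\eta$ | $e(\beta)$ | range of $\beta$ |
|---|---|---|
| $3/2$ | $\min\{2/3,\ 1-\beta/2\}$ | $(0,2)$ |
| $2$ | $\min\{1/2,\ 1-\beta\}$ | $(0,1)$ |
| $3$ | $\min\{(1-\beta)/2,\ 1-2\beta\}$ | $(0,1/2)$ |

For the square law studied in [1], logarithmically many transmitting sensors give an excess of $\Lambda^{1/2+o(1)}$. The exponent cannot be lowered until about $\sqrt\Lambda$ sensors transmit. Beyond that point, the product of the excess delay and the activity is of order $\ln\gamma$.

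## VI. Conclusion

We have found the optimal delay in the problem of [1] up to a logarithmic term, and attained it with a distributed procedure. In the false alarm limited regime, we have also found the exponent of the trade-off between delay and the number of transmitting sensors.

Unlike the procedures of [1], $\mathsf{QUIET}$ requires all sensors to hear the broadcasts and to store $O(\Lambda)$ samples. We have not charged for listening. The exact trade-off in the isolation limited regime remains open, as does the extension of Theorem 1(b) to all rates.

## Appendix A: Proof of Theorem 1

For an interval $\mathcal J$ of at most $4H$ slots, let $G(\mathcal J)$ be the event that
$$\Big|\Big\langle u,\sum_{k\in I}W_k\Big\rangle\Big|\le|u|\sqrt{A\lambda|I|}$$
for all intervals $I\subset\mathcal J\cap[1,\infty)$ and all $u$ of the following two kinds:

- coordinate vectors;
- vectors $(a-b)\mathbf 1_E$, where $a,b\in\Theta'\cup\{0\}$, and $E$ is the set of all sensors, some $S_s$, or the complement of some $S_s$.

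There are at most $e^{C\lambda}$ pairs $(u,I)$. By the Gaussian tail bound, we can fix $A$ so that $\mathsf P(G(\mathcal J)^c)\le e^{-6\lambda}$.

Rounding changes a vector by at most $1/\Lambda$ in the $\ell^1$ norm. Hence, on $G(\mathcal J)$, every $u=(a-b)\mathbf 1_E$ with $a,b\in\Theta\cup\Theta'\cup\{0\}$ satisfies
$$\Big|\Big\langle u,\sum_{k\in I}W_k\Big\rangle\Big|\le|u|\sqrt{A\lambda|I|}+1.\tag{5}$$

Fix $\mu\in\Theta$, a type $i$, and a window of $H$ post-change slots. Let $G$ be the event above for this window, and let $W(t)$ be the sum of its first $t$ noise vectors. The log-likelihood ratio of $\mu$ against $w$ is
$$\mathcal L_t(w)=t\,\mathsf{KL}(\mu,w)+\langle\mu-w,W(t)\rangle .$$
Put
$$\xi_t^0=\mathcal L_t(0)-\Lambda_0,\qquad\xi_t^1=\max_{j\in J(\mu)}\inf_{w\in\Theta_j}\mathcal L_t(w)-\Lambda_1,\qquad\xi^2_t=\min\{\xi_t^0,\xi_t^1\}.$$
Write $\xi_t=\xi_t^i$, $\Psi=\Psi_i^\mu$ and $d=\Psi(0)$. Then $\xi_t<0$ if and only if $t<\Psi(W(t))$. Define
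$$t^*=\#\{0\le t<H:\xi_t<0\}.$$

**Lemma 1.** (a) On $G$, we have $|t^*-d|\le C\sqrt{\lambda\Lambda}$. Moreover, for a constant $C_1$ and all $0\le t\le H$,
$$\xi_t=a_t(t-t^*)+O(\lambda)\quad\text{with }c\le a_t\le C_1.\tag{6}$$
Relation (6) remains true if the maximum in $\xi^1_t$ runs over all $j$.

(b) $\mathsf Et^*=\mathsf E\Psi(\sqrt d\,Z)+O(\lambda)=d+O(\sqrt{\lambda\Lambda})$.

*Proof.* (a) All the KL numbers in $\Psi$ lie in $[\theta^2/8,C]$. By (5), $|\Psi(W(t))-d|\le C\sqrt{\lambda\Lambda}$. This proves the first claim and shows that $\xi_H\ge0$.

For $t<t'$, inequality (5) places the increment of each relevant $\mathcal L_t(w)$ between $c(t'-t)-C\lambda$ and $C_1(t'-t)+C\lambda$. The same bounds therefore hold for $\xi_{t'}-\xi_t$. Let $t^\circ$ be the first time at which $\xi_t\ge0$. Since $\xi_0<0$, the increment bounds give $0\le\xi_{t^\circ}\le C\lambda$ and $t^\circ\le t^*\le t^\circ+C\lambda$. Applying them once more, between $t$ and $t^\circ$, gives (6).

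For $j\notin J(\mu)$, we have $\inf_{\Theta_j}\mathcal L_t\le t\theta^2/8+C\sqrt{\lambda t}$. For the index provided by (A2), the infimum is at least $t\theta^2/2-C\sqrt{\lambda t}$. Including all $j$ therefore raises the maximum by at most $C\lambda$.

(b) Since $W(t)$ has the law of $\sqrt t\,Z$, linearity of expectation lets us use a single $Z$ for all $t$:
$$\mathsf Et^*=\mathsf E\,\#\{0\le t<H:t<\Psi(\sqrt t\,Z)\}.$$
Let $z=1+8\theta^{-2}\sup_{w\in\Theta\cup\{0\}}|\langle\mu-w,Z\rangle|$. Rounding $w$ and using $|\Theta'|\le e^{C\lambda}$ gives $\mathsf Ez^2\le C\lambda$. Also, $|\Psi(xZ)-\Psi(yZ)|\le z|x-y|$ for real $x,y$.

Put $Q=\Psi(\sqrt d\,Z)$. From $|Q-d|\le z\sqrt d$ we obtain
$$-z^2/4\le Q\le H+z^2/4,\qquad|\sqrt{Q^+}-\sqrt d|\le z.$$
Consequently,
$$|\Psi(\sqrt t\,Z)-Q^+|\le z\sqrt{|t-Q^+|}+\tfrac54z^2\le\tfrac12|t-Q^+|+2z^2 .$$
So $t<\Psi(\sqrt t\,Z)$ holds for $t<Q^+-4z^2$ and fails for $t\ge Q^++4z^2$. The count is therefore $Q+O(z^2)$. Taking expectations proves both claims. ∎

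The next lemma is the argument of Lai [19].

**Lemma 2.** If $\mathsf E_\infty\tau\ge\gamma$, then for each integer $H'\ge1$ there is a $T$ with $\mathsf P_\infty\{\tau\ge T\}>0$ and $\mathsf P_\infty\{\tau<T+H'\mid\tau\ge T\}\le2H'/\gamma$.

*Proof.* Otherwise $\mathsf P_\infty\{\tau>qH'\}\le(1-2H'/\gamma)^q$ for all $q$, so $\mathsf E_\infty\tau\le\gamma/2$. ∎

*Proof of Theorem 1.* The upper bounds follow from Theorems 2–4 with $m=n$. The comparison with $D$ follows from Lemma 1(b).

For the lower bounds, fix a feasible procedure and $\mu=\mu(\ell)$. Take $i\in\{0,1\}$ in case (a), and $i=2$ in case (b). Let $T=1$ if $i=1$. Otherwise, take $T$ from Lemma 2 with $H'=H$. Work under $\mathsf P=\mathsf P_T^\ell(\cdot\mid\tau\ge T)$, start the window in slot $T$, and put $t=\tau-T+1$.

If $i\ne1$, a change of measure gives
$$\mathsf P\{t\le H,\ \mathcal L_t(0)<\Lambda_0-5\lambda\}\le e^{\Lambda_0-5\lambda}\,2H/\gamma\le C\Lambda^{-4}.$$
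If $i\ne0$, it gives, for every $j$, $w\in\Theta_j$ and $y>0$,
$$\mathsf P\{t\le H,\ L=j,\ \mathcal L_t(w)<\Lambda_1-y\}\le e^{\Lambda_1-y}\alpha=e^{-y}.$$
For each $j$, choose one $w\in\Theta_j$ for each value of $[w]$. This gives at most $e^{C\lambda}$ pairs $(j,w)$. On $G$, replacing any $w$ by its representative changes $\mathcal L_t(w)$ by $O(1)$. Take $y$ to be a large multiple of $\lambda$, and apply the union bound.

With probability $1-O(\Lambda^{-4})$, then, $G$ holds and either $t>H$ or $\xi_t\ge-C\lambda$, where the maximum runs over all $j$. By (6) and $t^*\le H$, both alternatives give $t\ge t^*-C\lambda$. Hence $\mathsf Et\ge\mathsf Et^*-C\lambda$. Lemma 1(b) and the supremum over $\mu$ yield $\mathsf{SADD}\ge V_i-C\lambda$. ∎

## Appendix B: Behaviour of a Session

**Lemma 3.** Under $\mathsf P_T^\ell$, let $\mu=\mu(\ell)$, and consider a session with origin $\kappa\ge T$ whose caller has $\mu_s\ge\theta/4$. Define $t^*$ from its type and the window $(\kappa,\kappa+H]$. On $G((\kappa,\kappa+H])$, the session raises the alarm after $O(\ln\Lambda)$ polls, at some $t\le\max\{t_1,t^*+Cg\}$.

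*Proof.* **No abort occurs.** We have $|Y_s-\mu_s|\le\delta/2$ and
$$|R_s(u)|\le\sqrt{A\lambda u}+u\sqrt{A\lambda/t}\le2\sqrt{A\lambda u}.$$
Both $\mu$ and $[\mu]$ are within $\delta$ of $\hat Y$ in every coordinate. So $[\mu]$ is never removed from the list, and it is eligible in step 4. Also, $|\hat\mu_s-\mu_s|\le4\delta$ for all $s$.

**The evidence is close to the log-likelihood ratio.** For $w\in\Theta\cup\{0\}$, put $u=\mu-w$ and
$$\Phi(w)=\sum_{s\notin S}\min\{\Lambda u_s^2,\ \sqrt{\lambda\Lambda}\,|u_s|\}.$$
We claim that
$$|\mathcal E(w)-\mathcal L_t(w)|\le C(\lambda+\Phi(w)).\tag{7}$$

Up to $O(1)$, the sensors in $S$ contribute
$$\frac t2\sum_{s\in S}\big[(\hat Y_s-\mu_s)^2-(\hat Y_s-\hat\mu_s)^2\big]$$
to the difference. This is at least $-C$, because $\hat\mu$ fits at least as well as $[\mu]$. With $y=|(\hat\mu-\mu)\mathbf 1_S|$, inequality (5) shows that it is at most $y\sqrt{A\lambda t}-ty^2/2+C\le C\lambda$.

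For $s\notin S$, the interval defining $\nu_s$ contains $\mu_s$ and has length $8\delta$. Hence
$$0\le u_s^2-(\nu_s-w_s)^2\le\min\{u_s^2,\ 16\delta|u_s|\},$$
and these terms contribute at most $C\Phi(w)$.

The remaining term is $\langle u\mathbf 1_{S^c},W(t)\rangle$. By (5), its absolute value is at most $C\sqrt{\lambda\Lambda}\,|u\mathbf 1_{S^c}|+1$. Split $u\mathbf 1_{S^c}=u'+u''$, where $u'$ keeps the coordinates of size at least $\sqrt{\lambda/\Lambda}$. Then
$$\sqrt{\lambda\Lambda}\,|u\mathbf 1_{S^c}|\le\sqrt{\lambda\Lambda}\sum_s|u'_s|+\lambda+\Lambda|u''|^2=\lambda+\Phi(w).$$
This proves (7).

**The error is small for the alternatives that matter.** Since $|u_s|\le\max\{\mu_s,w_s\}$, inequality (2) gives $\Phi(w)\le C\Gamma_\lambda(0)=o(\Lambda)$ for every $w$. If $m=n$, then $\Phi(w)=0$.

Suppose now that $\alpha\gamma\ge1$, so that $\Lambda=\Lambda_0$. Choose a constant $\varrho$ such that $\langle\mu,\mu(\ell')\rangle\le\theta^2/8\le I_*/4$ whenever $\|\ell'-\ell\|>\varrho$.

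- Let $w=0$, or let $w=\mu(\ell')$ with $\|\ell'-\ell\|\le\varrho$. By (A1), the caller is within a constant distance of $\ell$. So (2) gives $\Phi(w)\le C\Gamma_\lambda(m)$. If $\rho$ has finite range and $m$ exceeds a suitable constant, then $\Phi(w)=0$.
- For every other $w$, we have $\mathsf{KL}(\mu,w)\ge7I_*/4$. Since $t\ge3\Lambda/(4I_*)$, this gives $t\,\mathsf{KL}(\mu,w)\ge21\Lambda/16$. By (5) and (7), both $\mathcal L_t(w)$ and $\mathcal E(w)$ exceed $\Lambda_1+\Lambda/4$.

Truncation from above commutes with maxima and infima. In all cases, therefore, (6) gives
$$\min\{\hat\xi^i,\Lambda/4\}=\min\{a_t(t-t^*),\Lambda/4\}+O(g).$$

**The polls approach $t^*$.** By the last display, a poll with $t\ge t^*+Cg$ raises the alarm. After an unsuccessful poll, the step is at most $(t^*-t)^++Cg$. So no poll is later than $\max\{t_1,t^*+Cg\}$, which is at most $H$ by Lemma 1(a).

The step is also at least $\max\{g,\ c(t^*-t)-Cg\}$. Thus $t^*-t$ decreases geometrically until it is $O(g)$, and $O(1)$ further polls suffice. ∎

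**Lemma 4.**

(a) For $k\ge T$ and $q\ge1$, $\ \mathsf P_T^\ell\{\tau>k+3Hq\mid X_1,\dots,X_k\}\le e^{-6\lambda q}$.

(b) Under $\mathsf P_\infty$, a session is open in a given slot with probability at most $p=nHe^{-t_1\theta^2/128}\le e^{-c\Lambda}$.

(c) If an event $E$ depends only on slots after $T-2H$, then $\mathsf P_T^\ell(E\mid\tau\ge T)\le2\mathsf P_T^\ell(E)$.

*Proof.* (a) Assume $G((k,k+3H])$. On this event, noise averages over $v$ or more slots are at most $\theta/5$ in absolute value. If there is no earlier alarm, then in slot $k+2H$ either a session is already open, or a sensor with $\mu_s\ge\theta$ is able to call. Either way, some open session has its origin in $[k+H,k+2H]$. Its caller has $\mu_s\ge\theta/2-\theta/5$, so Lemma 3 gives $\tau\le k+3H$. Apply this to $q$ consecutive blocks, whose noise is independent.

(b) An open session in slot $k$ requires some sensor to have sample mean at least $\theta/8$ on an interval of length $t_1$ inside $(k-H,k]$. Apply the union bound.

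(c) Let $\pi_k=\mathsf P_\infty\{\tau\ge k\}$, with $\pi_k=1$ for $k\le1$. The event used in (b) is independent of $\{\tau\ge k-H+1\}$. Hence $\pi_k-\pi_{k+1}\le p\,\pi_{k-H+1}$. Since $(1-2p)^{2H}\ge1/2$, induction gives $\pi_{k+1}\ge(1-2p)\pi_k$ for all $k$. Therefore
$$\mathsf P_T^\ell(E,\ \tau\ge T)\le\mathsf P_T^\ell(E)\,\pi_{T-2H}\le2\mathsf P_T^\ell(E)\,\pi_T.\qquad∎$$

## Appendix C: Proofs of Theorems 2 and 3

For a window of length $t$ with sample mean $Y$, let
$$\mathsf{LLR}(a,b)=\tfrac t2\big(|Y-b|^2-|Y-a|^2\big).$$
For $s\notin S$, the number $\nu_s$ is the projection of $w_s$ onto an interval that contains $Y_s$, by (3). So $(\nu_s-w_s)^2\le(Y_s-w_s)^2-(Y_s-\nu_s)^2$. Replacing $\hat Y$ by $Y$ in (4) costs $O(1)$. Hence, at every completed poll,
$$\mathcal E(w)\le\mathsf{LLR}(\nu(w),w)+C.\tag{8}$$

For fixed $w$, the vector $\nu(w)$ depends only on $(S,\hat\mu)$, which takes at most $e^{C\lambda}$ values. If the observations in a fixed window have mean $w$, then $e^{\mathsf{LLR}(a,w)}$ has expectation 1 for each fixed $a$. By Markov's inequality,
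$$\mathsf P\{\text{a poll on this window has }\mathcal E(w)\ge y+K\lambda\}\le e^{-y-(K-C)\lambda}.\tag{9}$$
In (9) and (10), $C$ does not depend on $K$. We take $K$ large enough for the union bounds below.

*Proof of Theorem 2.* By Lemma 4(b), the $\mathsf P_\infty$-probability of a type 1 alarm is at most $(\Lambda^2+H)p\le1/4$. By (9) with $w=0$ and $y=\Lambda_0$, the probability of any other alarm by slot $4\gamma$ is at most $4He^{-(K-C)\lambda}\le1/4$. Hence $\mathsf E_\infty\tau\ge2\gamma$. The second claim is Lemma 4(b). ∎

*Proof of Theorem 3.* Let $\ell\notin\mathcal B_j$ and $w=\mu(\ell)$. By Lemma 4(a),
$$\mathsf P_T^\ell\{\tau>T-1+\Lambda^2\mid\tau\ge T\}\le e^{-c\lambda\Lambda}\le\alpha/2 .$$
It remains to consider earlier alarms. These involve $O(\Lambda^3)$ possible windows.

In version (a) with $T=1$, these alarms have type 1, so $L=j$ implies $\mathcal E(w)\ge\Lambda_1+K\lambda$. By (9), their total probability is at most $\alpha/2$.

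In version (b), a window of length $t$ may begin with $u<t$ pre-change slots. Fix the window and $(S,\hat\mu)$, and put
$$x=u/t,\qquad\nu=\nu(w),\qquad\nu^0=\nu(0),\qquad\omega=(\Lambda_0-\Lambda_1)/H\ge c.$$
By (2), keeping a bounded number of the largest coordinates of $w$ gives a vector $w'$ with $|w-w'|^2\le\omega$. Define
$$\Xi=(1-x)\,\mathsf{LLR}(\nu,w)+x\,\mathsf{LLR}(\nu^0,0)+\langle w',R(u)\rangle .$$

Let $\Xi'$ be the same expression with $\nu$ in place of $\nu^0$ and $w$ in place of $w'$. In $\Xi'$, each of the first $u$ observations has coefficient $\nu$, and each later one has coefficient $\nu-w$. The constant term is $-u|\nu|^2/2-(t-u)(|\nu|^2-|w|^2)/2$. So $\Xi'$ is exactly the log-likelihood ratio of constant mean $\nu$ against the true law of the window. Writing $\mathsf E_\nu$ for expectation under constant mean $\nu$, we obtain
$$\mathsf E_T^\ell e^{\Xi}=\mathsf E_\nu\exp\big(x\,\mathsf{LLR}(\nu^0,\nu)-\langle w-w',R(u)\rangle\big)\le e^{u\omega/2}.$$
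Here $R(u)$ is independent of $Y$, centred, and has covariance $u(1-x)$ times the identity. Also, $\mathsf E_\nu e^{x\mathsf{LLR}(\nu^0,\nu)}\le1$ by Jensen's inequality.

At an alarm with $L=j$, inequality (8) and step 1 of the poll give
$$\Xi\ge\Lambda_1+K\lambda-C+u\omega-C\sqrt{\lambda u}.$$
By Markov's inequality, this has probability at most
$$\alpha\exp\big(-K\lambda+C-u\omega/2+C\sqrt{\lambda u}\big)\le\alpha e^{-(K-C)\lambda}.\tag{10}$$
The union of these events over all windows and all $(S,\hat\mu)$ depends only on slots after $T-H$. By Lemma 4(c), its conditional probability given $\tau\ge T$ is at most $\alpha/2$. ∎

## Appendix D: Proof of Theorem 4

Fix $T$ and $\ell$, condition on $\tau\ge T$, and let $G=G((T-2H,T+2H])$. Let $\kappa$ be the first slot, no earlier than $\max\{T,v\}$, in which some sensor's mean over the last $v$ slots is at least $\theta/2$. Cap $\kappa$ at $T+v-1$. This is a stopping time. Given the data up to $\kappa$, the session type is therefore fixed, and $t^*$ has the law studied in Lemma 1.

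On $G$, no session with origin before $T$ is open in a slot $k\ge T$, since its caller's short average would be at most $\theta/5$. A sensor with $\mu_s\ge\theta$ passes the short test by slot $T+v-1$. Any sensor that passes it in slot $\kappa$ has $\mu_s\ge\theta/4$, and so also passes the long test. Thus the first session has origin $\kappa$, and Lemma 3 gives
$$\tau-T\le v+\max\{t_1,t^*\}+Cg .$$

By Lemma 1(b), $V\ge D-C\sqrt{\lambda\Lambda}$. There are two cases.

- If $d<7D/8$, then $\max\{t_1,t^*\}\le V$ on $G$.
- If $d\ge7D/8$, then $t^*\ge t_1$ on $G$, and the conditional mean of $t^*$ is at most $V+C\lambda$.

So $G$ contributes at most $V+Cg$ to the mean delay. By Lemma 4(c), and Lemma 4(a) with $k=T+2H$,
$$\mathsf E_T^\ell[(\tau-T+1)\mathbf 1_{G^c}\mid\tau\ge T]\le CHe^{-6\lambda}.\tag{11}$$
This proves the delay bound.

Each objection at least halves the list, so a session has $O(\lambda)$ objections. On $G$ there is one session, with $O(\ln\Lambda)$ polls. It uses at most $m+C\lambda$ sensors and $O(m\ln\Lambda+\lambda)$ messages. Any slot contains $O(n+\lambda)$ messages, so by (11) the event $G^c$ adds $o(1)$ to both means. A message consists of a sensor index and at most one bounded multiple of $\zeta$, and so has $O(\lambda)$ bits. The finite range case was included in the proof of Lemma 3. ∎

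## Appendix E: Proof of Theorem 5

Let $\mu=\mu(\ell)$ and $I=\mathsf{KL}(\mu,0)$. The claimed bound is $O(\Lambda_0)$, so we may assume that $\mathsf{SADD}\le C\Lambda_0$. Take $T$ from Lemma 2 with $H'=\lceil\Lambda_0^2\rceil$, and put
$$\mathsf P=\mathsf P_T^\ell(\cdot\mid\tau\ge T),\qquad\mathsf Q=\mathsf P_\infty(\cdot\mid\tau\ge T),\qquad t=\min\{\tau-T+1,H'\}.$$
Expectations below are under $\mathsf P$. Let $F$ consist of the seed and all observations before $T$. Let $\Pi$ be the transcript of slots $T,\dots,T+t-1$, and write $O=(F,\Pi)$.

**Step 1: the transcript must be informative.** The event $\{\tau<T+H'\}$ is determined by $O$. Its $\mathsf Q$-probability is at most $2H'/\gamma$. By Markov's inequality, its $\mathsf P$-probability is at least $1-C/\Lambda_0$. The data processing inequality gives
$$\mathsf{KL}(\mathsf P_O\|\mathsf Q_O)\ge(1-C/\Lambda_0)\ln\frac{\gamma}{2H'}-\ln2\ge\Lambda_0-C\ln\Lambda_0.\tag{12}$$

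Let $t_0=\lfloor\Lambda_0/(2I)\rfloor$. The log-likelihood ratio of $t_0$ post-change slots has mean at most $\Lambda_0/2$ and variance at most $\Lambda_0$. A change of measure at level $3\Lambda_0/4$ and Chebyshev's inequality give
$$\mathsf P\{t\le t_0\}\le2H'e^{-\Lambda_0/4}+16/\Lambda_0\le1/8.\tag{13}$$

**Step 2: the information lost at each sensor.** Given $F$, the transcript equals $\pi$ exactly when each sensor acts as $\pi$ prescribes. Hence $\{\Pi=\pi\}$ is a product event: for each $s$, the $t$ samples of sensor $s$ lie in a set $E_s(F,\pi)\subset\mathbb R^t$. Let $p_s$ and $q_s$ be the Gaussian measures of this set when the samples have mean $\mu_s$ and $0$, respectively. The log-likelihood ratio of $O$ is $\sum_s\ln(p_s/q_s)$.

Let $U_s$ be the sum of the $t$ noise samples of sensor $s$, and let $l_s=\mu_sU_s+t\mu_s^2/2$. Then $q_s=p_s\,\mathsf E[e^{-l_s}\mid O]$. Therefore
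$$\ln\frac{p_s}{q_s}=\mathsf E[l_s\mid O]-\phi_s,\qquad\phi_s:=\ln\mathsf E\big[e^{-\mu_s(U_s-\mathsf E[U_s\mid O])}\,\big|\,O\big]\ge0 .$$
Summing over $s$ and applying Wald's identity, we obtain
$$I\,\mathsf Et=\mathsf{KL}(\mathsf P_O\|\mathsf Q_O)+\sum_s\mathsf E\phi_s.\tag{14}$$

**Step 3: a large set $E_s$ forces a loss.** Suppose that $p_s\ge1/4$. Given $O$, the variable $B=(U_s-\mathsf E[U_s\mid O])/\sqrt t$ is centred and has density at most $4/\sqrt{2\pi}<2$. Its conditional mean absolute value is thus at least $1/8$, and its negative part has conditional mean at least $1/16$.

The function $\psi(y)=e^y-1-y$ is non-negative and convex, and it increases on $[0,\infty)$. With $a=\mu_s\sqrt t$, Jensen's inequality gives
$$\phi_s=\ln\big(1+\mathsf E[\psi(-aB)\mid O]\big)\ge\ln\big(1+\psi(a/16)\big)\ge c\min\{a^2,a\}.\tag{15}$$

**Step 4: a sensor that is usually silent often has a large $E_s$.** Fix $s$ and $F$, and consider two distinct stopped transcripts in which $s$ is silent. Neither is a prefix of the other. At their first difference, a sensor other than $s$ acts differently after the same transcript. Hence the corresponding events for the sensors other than $s$ are disjoint, and
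$$\sum_{\pi:\ s\text{ silent}}\ \prod_{s'\ne s}p_{s'}(F,\pi)\le1 .$$
It follows that $\mathsf P\{s\text{ is silent},\ p_s<1/4\}\le1/4$.

Since $\mathsf{ACT}\le m$, all but at most $2m$ sensors are silent with probability at least $1/2$. For each such sensor, (13) gives
$$\mathsf P\{p_s\ge1/4,\ t>t_0\}\ge\tfrac12-\tfrac14-\tfrac18=\tfrac18 .$$
By (15), each such sensor has $\mathsf E\phi_s\ge c\min\{\Lambda_0\mu_s^2,\sqrt{\Lambda_0}\,\mu_s\}$. The sum of these bounds is smallest when the excluded sensors are those with the largest $\mu_s$. Substitute this and (12) into (14), and use $c\le I\le C$ and $\mathsf Et\le\mathsf{SADD}+1$. ∎

## References

[1] K. Premkumar, A. Kumar and J. Kuri, "Distributed detection/isolation procedures for quickest event detection in large extent wireless sensor networks," arXiv:1105.6061, 2011.

[2] I. V. Nikiforov, "A generalized change detection problem," *IEEE Trans. Inf. Theory*, vol. 41, 1995.

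[3] I. V. Nikiforov, "A lower bound for the detection/isolation delay in a class of sequential tests," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[4] T. L. Lai, "Sequential multiple hypothesis testing and efficient fault detection-isolation in stochastic systems," *IEEE Trans. Inf. Theory*, vol. 46, 2000.

[5] A. G. Tartakovsky, "Multidecision quickest change-point detection: Previous achievements and open problems," *Sequential Analysis*, vol. 27, 2008.

[6] A. G. Tartakovsky, "An asymptotic theory of joint sequential changepoint detection and identification for general stochastic models," arXiv:2102.01306, 2021.

[7] A. Warner and G. Fellouris, "Sequential change diagnosis revisited and the adaptive matrix CuSum," arXiv:2211.12980, 2022.

[8] Y. Mei, "Information bounds and quickest change detection in decentralized decision systems," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[9] G. Fellouris and G. V. Moustakides, "Bandwidth and energy efficient decentralized sequential change detection," arXiv:1210.2029, 2012.

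[10] G. Fellouris and G. Sokolov, "Second-order asymptotic optimality in multisensor sequential change detection," arXiv:1410.3815, 2014.

[11] T. Halme, E. Nitzan and V. Koivunen, "Bayesian quickest detection of propagating spatial events," arXiv:2104.04335, 2021.

[12] A. Garivier and E. Kaufmann, "Non-asymptotic sequential tests for overlapping hypotheses and application to near optimal arm identification in bandit models," arXiv:1905.03495, 2019.

[13] V. P. Dragalin, A. G. Tartakovsky and V. V. Veeravalli, "Multihypothesis sequential probability ratio tests, Part II: Accurate asymptotic expansions for the expected sample size," *IEEE Trans. Inf. Theory*, vol. 46, 2000.

[14] J. Liu and Y. Song, "Sequential multiple testing: A second-order asymptotic analysis," arXiv:2603.04685, 2026.

[15] C. Rago, P. Willett and Y. Bar-Shalom, "Censoring sensors: A low-communication-rate scheme for distributed detection," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 32, 1996.

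[16] A. K. Dhulipala, C. Fragouli and A. Orlitsky, "Silence-based communication," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[17] N. Littlestone, "Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm," *Machine Learning*, vol. 2, 1988.

[18] J. Bartroff, "Optimal multistage sampling in a boundary-crossing problem," arXiv:1105.2322.

[19] T. L. Lai, "Information bounds and quick detection of parameter changes in stochastic systems," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[20] E. Kushilevitz and N. Nisan, *Communication Complexity*. Cambridge University Press, 1997.
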